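# On the Identifiability of Quantized Factors from a Single Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for nonlinear latent variable models almost always require an invertible mixing map, and hence at least as many measurements as factors. We show that quantized factors can be identified without invertibility, even from one scalar measurement. The latent density is an unknown analytic function multiplied by an unknown constant on each cell of an unknown grid. The factors may be dependent, and the mixing map is an unknown analytic function. For generic models of this kind, the observed distribution determines the number of factors, their numbers of levels, and the joint distribution of the quantized factors and the observation, up to permutation and reversal of the axes. This fails for smooth models and for arbitrary piecewise analytic densities. In those larger classes, we prove that two generic measurements still determine the grid and the value of the decoder at each of its vertices.

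## 1 Introduction

Disentanglement seeks the factors that generated a distribution of observations. Under nonlinear mixing, statistical independence does not determine these factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Barin-Pacela et al. (2024) obtained a positive result by asking only for a quantization of the factors. They showed that a grid of axis-aligned discontinuities in the latent density survives every diffeomorphism and determines the cell from which each observation came.

Their theorem shares an assumption with most of the field: the observation loses no information about the factors. Real sensors do lose information. Different scenes produce the same reading, noise enters the measurement process, and the causes often outnumber the measurements. Existing results that allow such losses typically restrict the mixing to be linear or piecewise affine, or require several conditionally independent measurements (Appendix A).

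Discontinuities seem at first to be of no use here. When $d$ factors are mixed into one number, the images of the cells overlap and the jumps are integrated away. Yet each *vertex* of the grid leaves a faint singularity in the observed density. These singularities are unlabeled points on a line, but they satisfy linear relations, one for each cell. We prove that generically there are no other relations, and that the relations determine the grid. This lets us decompose the observed distribution into the contributions of the cells and attach the correct tuple of factor levels to each.

We make three contributions:

- We formulate quantized factor identifiability for mixing maps that have no inverse.
- We prove it for generic analytic models, with any number of dependent factors and any number $D\ge1$ of measurements. To our knowledge, this is the first identifiability theorem for a single i.i.d. distribution under nonparametric mixing with more factors than measurements.
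- We show that the conclusion fails for smooth models, and prove a weaker one that holds for them when $D\ge2$.

## 2 From invertible mixing to arbitrary mixing

### 2.1 Setup

A **grid** is given by thresholds $\tau_{i,0}<\dots<\tau_{i,K_i}$, with $K_i\ge1$, for $i=1,\dots,d$. It divides the box $B=\prod_i[\tau_{i,0},\tau_{i,K_i}]$ into **cells**
$$C_k=\prod_i(\tau_{i,k_i-1},\tau_{i,k_i}).$$
The quantization map is $q(z)=k$ on $C_k$.

A **face** is a product whose $i$-th term is either a threshold or an open interval between consecutive thresholds. The faces partition $B$. Faces of dimension $0$ and $1$ are **vertices** and **edges**, and we index the vertices by $\mathcal V=\prod_i\{0,\dots,K_i\}$. A **table** $b$ assigns a real number $b_k$ to each cell. We identify it with the step function $b\circ q$.

A **model** consists of a grid, a random vector $Z$ with density $p_Z$ on $B$, and a map $f:B\to\mathbb R^D$. We observe only the law of
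$$X=f(Z).$$
No relation between $d$ and $D$ is assumed. A coordinate with $K_i=1$ has a constant quantization, so it can represent a nuisance variable or non-additive noise.

"Smooth" means $C^\infty$ and "analytic" means real analytic. On a closed box, these properties are required on a neighborhood. We write $f_*u$ for the image under $f$ of the signed measure $u(z)\,dz$. For distributions on $\mathbb R$ in the sense of Schwartz, $\nu\equiv\nu'$ means that $\nu-\nu'$ is a smooth function.

### 2.2 Quantized factor identifiability without an encoder

When $f$ is not injective, $q(Z)$ need not be a function of $X$. The natural target is then their joint law. A **relabeling** permutes the axes of a grid and reverses some of them.

> **Definition 1.** A model has **identifiable quantized factors** within a class if every model of the class with the same law of $X$ has, after a relabeling, the same $d$, the same $K_1,\dots,K_d$, and the same joint law of $(q(Z),X)$.

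This joint law contains the distribution of the quantized factors, the distribution of $X$ for each combination of levels, and the posterior $\Pr(q(Z)=k\mid X)$. For invertible $f$ the posterior is deterministic, and the definition gives the conclusion of Barin-Pacela et al. (2024).

## 3 What to assume on $p_Z$ and $f$ when $f$ is not invertible

### 3.1 Joint discontinuities

Suppose that the restriction of $p$ to each cell $C_k$ extends to a smooth function $p_k$ on its closure. We call such a $p$ piecewise smooth.

For $z\in B$, let $I(z)$ be the set of coordinates of $z$ that equal a threshold. The face containing $z$ has dimension $m(z)=d-|I(z)|$. If $z\in\overline{C_k}$, let $\varepsilon(z,k)=(-1)^j$, where $j$ counts the coordinates $i\in I(z)$ along which $C_k$ lies below $z_i$. The **mixed jump** of $p$ at $z$ is
$$\Delta_zp=\sum_{k:\;z\in\overline{C_k}}\varepsilon(z,k)\,p_k(z).$$

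> **Definition 2.** A piecewise smooth density has **joint discontinuities** if $\Delta_zp\ne0$ for every $z\in B$. It is **stepped** if $p=c\rho$, where $c$ is a positive table and $\rho$ is positive and smooth on $B$.

On a single threshold hyperplane, $\Delta_zp\neq0$ is the independent discontinuity assumption of Barin-Pacela et al. We also impose it where hyperplanes cross.

For a stepped density, $\Delta_zp=\rho(z)\Delta_zc$. The condition then excludes finitely many hyperplanes in the space of tables. Stepped densities have a constant jump ratio between adjacent cells, and they allow any positive joint distribution of the quantized factors. For example, a discrete code with full support on an integer box, plus uniform noise on $[0,1]^d$, has a stepped density.

### 3.2 Morse measurements

A measurement that ignores a factor cannot reveal it. We exclude such degeneracies by the usual condition of stratified Morse theory (Goresky and MacPherson, 1988).

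> **Definition 3.** A point $z\in B$ is **critical** for a smooth $h:B\to\mathbb R$ if $\partial_jh(z)=0$ for all $j\notin I(z)$. In particular, every vertex is critical. The function $h$ is **Morse** if:
>
> 1. at each critical point, the Hessian $H_z$ of $h$ along the face is nonsingular;
> 2. at each critical point, $\partial_ih(z)\neq0$ for all $i\in I(z)$;
> 3. distinct critical points have distinct values.

**Lemma 1.** *A Morse function has finitely many critical points. Under a $C^2$-small perturbation it stays Morse, its critical points move continuously within their faces, and no new ones appear. For every smooth $h$, the function $h(z)+a\cdot z$ is Morse for almost every $a\in\mathbb R^d$.*

**Proof:** Appendix B.

## 4 Overview of the main identifiability result

> **Assumptions.** A model is **regular** if:
>
> - $p_Z=c\rho$ is stepped, has joint discontinuities, and $\rho$ is analytic;
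> - $f$ is analytic, and its first coordinate $f_1$ is Morse.

> **Result.** Fix any grid and any such $f$ and $c$. For every $\rho$ outside the zero set of a nonzero polynomial, the model has identifiable quantized factors among *all* regular models. The competing model may have any number of factors, any grid, and any $\rho$.

The formal statement is Theorem 4. It combines a description of the singularities of the observed law (Theorem 1), a combinatorial reconstruction of the grid (Theorem 2), and a proof that the singularities generically have no accidental relations (Theorem 3).

## 5 Main theorems

### 5.1 Singularity transfer theorem

Let $h$ be Morse. For each critical point $z$, choose $\eta_z\in C_c^\infty(\mathbb R)$ equal to $1$ near $h(z)$. Choose these cutoffs with disjoint supports.

**Theorem 1 (Singularity transfer).** *Let $p$ be piecewise smooth, possibly signed.*

*(a) The measure $h_*p$ is smooth away from the critical values of $h$.*

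*(b) For each critical point $z$, as $\omega\to+\infty$,*
$$\int e^{\mathrm i\omega t}\eta_z(t)\,d(h_*p)(t)=e^{\mathrm i\omega h(z)}\,\omega^{-d+m(z)/2}\big(\gamma_z\,\Delta_zp+O(\omega^{-1})\big),$$
*where*
$$\gamma_z=\frac{(2\pi)^{m(z)/2}\,e^{\mathrm i\pi\operatorname{sgn}(H_z)/4}}{|\det H_z|^{1/2}}\prod_{i\in I(z)}\frac{\mathrm i}{\partial_ih(z)}\neq0.\tag{1}$$

*(c) If $p=bu$, with $b$ a table, $u$ smooth on $B$ and $\Delta_zb=0$, then $h_*p$ is smooth near $h(z)$.*

**Proof:** Appendix B.

For each critical point $z$, pick a cell $C_k$ whose closure contains it, and define the **elementary singularity**
$$S_z[u]=\varepsilon(z,k)\,\eta_z\,h_*(\mathbf 1_{C_k}u).$$
Applying (a) and (c) to the table $b-(\Delta_zb)\,\varepsilon(z,k)\mathbf 1_{C_k}$ gives
$$\eta_z\,h_*(bu)\equiv(\Delta_zb)\,S_z[u],\qquad h_*(bu)\equiv\sum_z(\Delta_zb)\,S_z[u].\tag{2}$$
Sums over $z$ always run over the critical points.

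### 5.2 Grid recovery theorem

The observed law will give us access to mixed jumps at the vertices, but with the vertices shuffled and each jump multiplied by an unknown number. This is enough.

**Theorem 2 (Grid recovery).** *Consider two grids of the same dimension, a bijection $\pi:\mathcal V'\to\mathcal V$, and a function $\theta:\mathcal V'\to\mathbb R\setminus\{0\}$. Let $\Psi$ be a linear map from tables of the primed grid to tables of the other, with*
$$\Delta_{\pi(v)}(\Psi b')=\theta(v)\,\Delta_vb'\qquad\text{for all }b'\text{ and all }v\in\mathcal V'.$$
*Suppose that $\Psi b'$ has a positive entry whenever $b'\ge0$ and $b'\ne0$. Then, after a relabeling, the grids have the same numbers of levels and $\Psi$ is a positive multiple of the identity.*

**Principle of the proof.** The arrays of vertex jumps with the smallest support are those supported on the corners of a rectangular block. So $\pi$ preserves these corner sets, and therefore the axes. Positivity then fixes the order along each axis. Appendix C gives the details.

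### 5.3 Rigidity theorem

**Definition 4.** A real distribution $\nu$ on $\mathbb R$ is **tame** if it has compact support and, on each side of every $t_0\in\mathbb R$, is given for small $s>0$ by a finite sum
$$\nu(t_0\pm s)=\sum_jP^\pm_j(s)(\log s)^j.\tag{3}$$
Here the $P_j^\pm$ are convergent series in a root $s^{1/N}$, with finitely many negative powers allowed.

**Lemma 2.** *If $h$ and $u$ are analytic and $b$ is a table, then $h_*(bu)$ is tame. A smooth function with expansions (3) at every point is analytic. In particular, a smooth tame distribution is zero.*

**Proof:** Appendix D.

A tame distribution is therefore determined by its singularities. By (2), each table gives a way to combine the elementary singularities into a tame distribution. We need these to be the only ways.

**Definition 5.** The pair $(h,\rho)$ is **rigid** if, whenever $\sum_z\lambda_zS_z[\rho]\equiv\nu$ with real $\lambda_z$ and tame $\nu$, there is a table $b$ with $\lambda_z=\Delta_zb$ at every critical point.

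Let $\mathcal A$ be the space of analytic functions on $B$. Let $\mathcal A_0$ be the subspace of those with zero integral on every cell. By a polynomial on $\mathcal A$ we mean a polynomial in finitely many linear functionals, with no continuity implied.

**Theorem 3 (Rigidity is generic).** *Let $h$ be analytic and Morse, and let $n$ be the number of its critical points minus the number of cells. There is a homogeneous polynomial $Q$ of degree $n$ on $\mathcal A$ such that $(h,\rho)$ is rigid whenever $Q(\rho)\neq0$. Moreover, $Q(r)\neq0$ for some $r\in\mathcal A_0$.*

**Principle of the proof.** There are three steps.

- **Step 1.** Suppose that one vector $\lambda$ yields a tame distribution for every amplitude $u$, modulo smooth functions and poles. The total mass of that distribution is a linear functional of $u$ that obeys the divergence theorem. It must therefore be integration against a table.
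- **Step 2.** Any other $\lambda$ imposes infinitely many independent linear constraints on $u$.
- **Step 3.** A linear algebra argument produces one amplitude that violates the constraints for all these $\lambda$ at once.

Appendix D contains the full proof.

### 5.4 Quantized factor identifiability theorem

**Theorem 4 (Identifiability without invertibility).** *Let $d,D\ge1$. Every regular model $(c\rho,f)$ for which $(f_1,\rho)$ is rigid has identifiable quantized factors among all regular models.*

*In particular, let $(c\rho,f)$ be any regular model, and take $r$ and $n$ from Theorem 3 with $h=f_1$. As $s$ ranges over the interval where $\rho+sr>0$, all but at most $n$ of the models $(c(\rho+sr),f)$ have identifiable quantized factors.*

**Proof.** The second statement follows from the first, since $Q(\rho+sr)$ is a polynomial in $s$ with leading coefficient $Q(r)\ne0$.

Let $(c'\rho',f')$ be a regular model with the same observed law. Write $h=f_1$ and $h'=f'_1$, and let $\mu$ be the law of $X_1$.

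*Matching the vertices.* By Theorem 1, $\mu$ fails to be smooth exactly at the critical values of $h$, and also exactly at those of $h'$. Equal values thus define a bijection $z\leftrightarrow z'$ between critical points, and we use the same cutoffs in both models. Comparing decay rates in Theorem 1(b) gives
$$d-m(z)/2=d'-m(z')/2.$$
The maximum of the left side is $d$, and it is attained exactly at the vertices. The same holds for the primed model. Hence $d=d'$, and the matching restricts to a bijection $\pi:\mathcal V'\to\mathcal V$.

*Matching the tables.* By (2), for all tables $b$ and $b'$,
$$h_*(b\rho)\equiv\sum_z\frac{\Delta_zb}{\Delta_zc}\,\eta_z\mu,\qquad h'_*(b'\rho')\equiv\sum_z\frac{\Delta_{z'}b'}{\Delta_{z'}c'}\,\eta_z\mu.\tag{4}$$
The measure $h'_*(b'\rho')$ is tame, and $\eta_z\mu\equiv(\Delta_zc)S_z[\rho]$. Rigidity therefore provides a table $b=\Psi b'$ with
$$\frac{\Delta_zb}{\Delta_zc}=\frac{\Delta_{z'}b'}{\Delta_{z'}c'}\qquad\text{for all matched }z,z'.\tag{5}$$
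A table is determined by its vertex jumps (Appendix C), so $\Psi$ is well defined and linear, and $\Psi c'=c$. By (4) and (5), the tame distribution $h_*((\Psi b')\rho)-h'_*(b'\rho')$ is smooth, hence zero. In particular,
$$\int(\Psi b')\rho=\int b'\rho'.$$

*Matching the cells.* The last identity gives the positivity hypothesis of Theorem 2. Equation (5) gives the other hypothesis, with $\theta(v)=\Delta_{\pi(v)}c/\Delta_vc'$. Relabel the second model so that $\Psi$ is a multiple of the identity. Since $\Psi c'=c$, equation (5) then holds for
$$b=c\,\mathbf 1_{C_k},\qquad b'=c'\,\mathbf 1_{C'_k},$$
for every cell index $k$. Fix $k$ and these two tables.

*The remaining measurements.* Let $\xi\in\mathbb R^D$ be close to $(1,0,\dots,0)$. By Lemma 1, $\xi\cdot f$ and $\xi\cdot f'$ are Morse. Their critical points stay in the same faces, and the critical values keep their order. The two sets of critical values coincide, since both are the singular set of the law of $\xi\cdot X$. The matching is therefore unchanged.

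The mixed jump of a table depends only on the face, so (5) still holds. Applying (4) and Lemma 2 to these projections gives
$$(\xi\cdot f)_*(b\rho)=(\xi\cdot f')_*(b'\rho').$$
The Fourier transforms of $f_*(b\rho)$ and $f'_*(b'\rho')$ thus agree on an open set. They are entire, so the two measures are equal. These measures are $\Pr(q(Z)=k,\ X\in\cdot\,)$ in the two models. ∎

**Corollary 5.**

*(a) For every regular model $(p_Z,f)$, there is an analytic family of cell-preserving diffeomorphisms $\Phi_s$ of $B$, with $\Phi_0=\mathrm{id}$, such that $(p_Z,f\circ\Phi_s)$ has identifiable quantized factors for all small $s\neq0$.*

*(b) Theorem 4 remains true for $X=f(Z)+N$, where $N$ is independent centered Gaussian noise of unknown covariance.*

Part (a) shows that the perturbation can be put on the mixing map. The latent density can then be any regular one, including one that is constant on each cell.

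**Proof.** (a) By Lemma 4 in Appendix D, $r=\operatorname{div}V$ for an analytic field $V$ tangent to every face. Following Moser (1965), let $\Phi_s$ be the flow of the time-dependent field $-V/(\rho+sr)$. It preserves each cell, and by the continuity equation it transports $\rho$ to $\rho+sr$. Hence $(c\rho,f\circ\Phi_s)$ and $(c(\rho+sr),f)$ have the same law of $(q(Z),X)$. The first model is regular for small $s$ by Lemma 1, and Theorem 4 applies to the second.

(b) Since $f(Z)$ is bounded, the noise covariance satisfies
$$\xi^\top\Sigma\,\xi=\lim_{s\to\infty}2s^{-2}\log\mathbb E\,e^{s\xi\cdot X}.$$
So $\Sigma$ is determined, and dividing characteristic functions gives the law of $f(Z)$. Apply Theorem 4 and add the noise back. ∎

### 5.5 What remains under smooth mixing

When $D<d$, Theorem 4 fails if $\rho$ is only smooth, or if $p_Z$ is an arbitrary piecewise analytic density (Appendix F). A quantized *decoder* can still be identified in these cases.

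A **grid line** is an axis-parallel segment that crosses $B$ through vertices.

**Definition 6.** A smooth $f:B\to\mathbb R^D$ is in **general position** if the following hold, where $i$ denotes the direction of the grid line $\ell$.

- (G1) $\xi\cdot f$ is Morse for almost every $\xi$.
- (G2) On each $\ell$, $\partial_if$ never vanishes. The vectors $\partial_if$ and $\partial_i^2f$ are independent on a dense subset of $\ell$ that contains its vertices.
- (G3) The map $(z,\ell)\mapsto(f(z),\mathbb R\,\partial_if(z))$ is injective on pairs with $z\in\ell$.
- (G4) If $v$ is a vertex and $z\neq v$ lies on a grid line, then $f(z)\neq f(v)$.

**Theorem 6 (Smooth mixing).** *Let $D\ge2$. For every smooth $f$, the map $f+P$ is in general position for almost every polynomial map $P$ of degree at most three.*

*Suppose that two models have densities with joint discontinuities, mixing maps in general position, and the same observed law. Then, after a relabeling, they have the same $d$ and $K_1,\dots,K_d$. Their mixing maps agree at corresponding vertices and send corresponding edges to the same curves. If both densities are stepped, their tables are proportional.*

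**Proof:** Appendix E.

For example, let $X=f(A+U)$, where $A$ is a code on an integer box and $U$ is independent and uniform on $[0,1]^d$. Within this class, two smooth measurements generically determine the joint law of $A$ and the entire codebook $a\mapsto f(a)$.

## 6 An explicit example

Rigidity can be checked by hand for a linear measurement $h(z)=a\cdot z$. Assume that all $a_i>0$ and that the vertices have distinct images. The vertices are then the only critical points. Take
$$\rho(z)=\sum_{j=1}^Ne^{w_j\cdot z},$$
with all the numbers $\beta_{ji}=w_{ji}/a_i$ distinct.

Every table satisfies $b=\sum_v(\Delta_vb)\mathbf 1_{z>v}$ almost everywhere. Convolving exponentials then gives $S_v[\rho]\equiv G_v(t)\mathbf 1_{t>a\cdot v}$, where
$$G_v(t)=\frac1{a_1\cdots a_d}\sum_{j,i}\frac{e^{(w_j-\beta_{ji}a)\cdot v}\,e^{\beta_{ji}t}}{\prod_{l\neq i}(\beta_{ji}-\beta_{jl})}.$$

Suppose that $\sum_v\lambda_vG_v\mathbf 1_{t>a\cdot v}\equiv\nu$ with $\nu$ tame. By Lemma 2 the difference is analytic. It vanishes on a half-line, so it is zero. Since $\nu$ has compact support, $\sum_v\lambda_vG_v=0$. Equivalently,
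$$\sum_v\lambda_v\,e^{(w_j-\beta_{ji}a)\cdot v}=0\qquad\text{for all }i,j.$$

The exponent does not depend on $v_i$. For each $i$, these are therefore $N$ linear equations in the sums of $\lambda$ along the grid lines of direction $i$. Distinct exponentials are linearly independent, so for $N\ge|\mathcal V|$ and almost every $(w_j)$ all the line sums must vanish. This says exactly that $\lambda$ is the array of vertex jumps of a table (Appendix C). Hence $(h,\rho)$ is rigid.

For constant $\rho$ and $d\ge2$, the $G_v$ are polynomials of degree $d-1$. They satisfy at least $|\mathcal V|-d$ independent relations, which is more than the number of cells. So non-rigid pairs do exist.

## 7 Conclusion and future work

Quantized factors can be identified without an invertible mixing map. For generic analytic models, the law of one scalar reveals how many factors there are, how their levels are jointly distributed, and which observations each combination of levels produces.

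The result has limitations. It does not contain the theorem of Barin-Pacela et al. (2024), which allows more general supports and jumps when $f$ is invertible. The polynomial $Q$ is not explicit, and we do not claim genericity within a fixed network architecture. Finally, these are population statements. The signal from a vertex decays like $\omega^{-d}$, and Theorem 4 relies on analytic continuation, so estimation may be very costly. Stability and finite-sample guarantees remain open.

# APPENDIX

## A Related work

**Identifiability from singularities of the density.** The grid model, and the idea of identifying a quantization through discontinuities, are due to Barin-Pacela et al. (2024), who later developed a training criterion (2025). Manring and Huang (2026) identify i.i.d. sources with kinks in their density under analytic mixing. All three papers assume a diffeomorphism.

**Identifiability with loss of information.** Overcomplete linear ICA identifies a mixing matrix from independent non-Gaussian sources (Eriksson and Koivunen, 2004). Kivva et al. (2022) weaken injectivity for piecewise affine decoders with Gaussian mixture priors. Wu (2026) also relaxes injectivity, using the boundaries between the branches of a piecewise generator.

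Models with discrete latent variables are identified from several measurements, under conditional independence or conditions on which factors affect which measurements (Allman et al., 2009; Kong et al., 2024; Lee and Gu, 2025; Zhang et al., 2026). No such measurement structure is available for a scalar observation.

**Methods.** Gravin et al. (2012) recover the vertices of a polytope from moments of several known linear projections. Theorem 1 is classical stationary phase on a domain with corners. The relation between oscillatory integrals, exact forms and cycles, which motivates Appendix D, comes from singularity theory (Malgrange, 1974; Pham, 1983). Other borrowed arguments are credited where they are used.

## B Proofs of Lemma 1 and singularity transfer (Theorem 1)

**Proof of Lemma 1.** Points $x$ near $y\in B$ satisfy $I(x)\subset I(y)$. If $y$ is not critical, then $\partial_jh(y)\ne0$ for some $j\notin I(y)$, so no nearby point is critical. If $y$ is critical, condition 2 excludes nearby critical points on other faces. Condition 1 and the implicit function theorem give exactly one on the face of $y$. These statements persist under $C^2$-small perturbations, and compactness proves the first two claims.

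Now let $h_a=h+a\cdot z$, and fix a face. By Sard's theorem, condition 1 holds on that face for almost every choice of the components of $a$ along it. The critical points on the face are then countable and do not depend on the other components of $a$. Almost every choice of those components gives condition 2.

Conditions 1 and 2 therefore hold on an open set of full measure. On that set the critical points $z(a)$ are locally smooth in $a$, and $\nabla_a[h_a(z(a))]=z(a)$. The difference of two critical values has nonzero gradient, so it vanishes only on a null set. ∎

**Proof of Theorem 1.** Extend $p$ by zero outside $B$, and extend $h$ and the $p_k$ smoothly. Near $y\in B$, expanding the indicators of the adjacent cells gives, almost everywhere,
$$p(x)=\sum_{J\subset I(y)}u_J(x)\prod_{i\in J}\mathbf 1_{x_i>y_i},\qquad u_{I(y)}=\sum_k\varepsilon(y,k)\,p_k,$$
with smooth $u_J$. Localize by a fine partition of unity in which each critical point $z$ has its own cutoff $\chi_z$, equal to $1$ near $z$.

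Suppose that $\partial_jh(y)\neq0$ for some $j\notin J$. Repeated integration by parts in $x_j$ shows that the image under $h$ of the localized $J$-term has a rapidly decaying Fourier transform. That image is therefore smooth. Such a $j$ exists unless $y$ is critical and $J=I(y)$. Hence
$$h_*p\equiv\sum_zh_*\Big(\chi_z\,u_{I(z)}\prod_{i\in I(z)}\mathbf 1_{x_i>z_i}\Big),$$
where the measures on the right are pushed forward from $\mathbb R^d$.

The supports of the $\chi_z$ can be arbitrarily small, which proves (a). In case (c), $u_{I(z)}=(\Delta_zb)u=0$.

For (b), take the Fourier transform of the $z$-term and integrate by parts repeatedly in each $x_i$ with $i\in I(z)$. This gives an expansion, to any order, in integrals over the affine space $\{x_i=z_i:\ i\in I(z)\}$. Its first term is
$$\omega^{-|I(z)|}\int e^{\mathrm i\omega h}\,\chi_z\,u_{I(z)}\prod_{i\in I(z)}\frac{\mathrm i}{\partial_ih}.$$
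Later terms have the same phase, smooth amplitudes, and higher powers of $\omega^{-1}$. Nondegenerate stationary phase in the remaining $m(z)$ variables (Hörmander, 1983, Theorem 7.7.5) gives (b). ∎

## C Proof of grid recovery (Theorem 2)

In one dimension, $\Delta_vb=b_{v+1}-b_v$, with $b_0=b_{K+1}=0$. This is a bijection from tables to vectors with sum zero. Taking tensor products, $b\mapsto(\Delta_vb)_{v\in\mathcal V}$ is a bijection from tables to **balanced arrays**, meaning arrays whose sum along every axis-parallel line of $\mathcal V$ is zero.

Call a product of $d$ two-element sets a **cube**. Call a product of sets with one or two elements a **subcube**. A nonempty intersection of cubes is a subcube.

**Step 1: $\pi$ maps cubes to cubes.** We claim that a nonzero balanced array has at least $2^d$ nonzero entries, with equality only if its support is a cube. Its slices along the last axis are balanced and sum to zero, so at least two of them are nonzero. Induction gives the bound. In the case of equality there are exactly two nonzero slices, they are opposite, and each is supported on a cube. This proves the claim.

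Every cube $\prod_i\{\alpha_i,\beta_i\}$ is the support of the balanced array $\bigotimes_i(e_{\alpha_i}-e_{\beta_i})$. By hypothesis, its image under $\pi$ is also the support of a balanced array. That image has $2^d$ points, so it is a cube.

**Step 2: removing axes with one level.** Let $d_0$ be the number of axes with $K'_i=1$. If $d_0=d$, both grids have $2^d$ vertices and one cell, and the theorem is immediate.

Otherwise, group the vertices of $\mathcal V'$ into *fibers* of $2^{d_0}$ points that agree on all other axes. Those other axes have at least three vertex positions. So each fiber is an intersection of two cubes, and so is the union of two fibers that differ in one coordinate. The images of these sets are therefore subcubes.

Two disjoint subcubes of equal size whose union is a subcube are opposite facets of it. They have the same two-element sides, on the same axes. By connectedness, the images of all fibers share these sides. Since the images cover $\mathcal V$, these sides are entire axes of $\mathcal V$.

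Delete these $d_0$ axes from each grid. This changes the vertex jumps only by signs, so the hypotheses are preserved. We may thus assume that every $K_i'\ge2$.

**Step 3: recovering the axes.** Call two vertices *adjacent* if they differ in exactly one coordinate. An adjacent pair in $\mathcal V'$ is an intersection of two cubes, so its image is an adjacent pair. A set of pairwise adjacent vertices lies on a line, so $\pi$ maps lines into lines.

Two different lines through $v$ cannot map into the same line, since the image of some cube would then contain three collinear points. Thus $K'_i\le K_{\sigma(i)}$ for a permutation $\sigma$. Since $|\mathcal V'|=|\mathcal V|$, these are equalities. This holds at every $v$, so $\pi$ maps lines onto lines and preserves adjacency in both directions.

Such a bijection is a product map, as is classical for Cartesian products of graphs (Sabidussi, 1960). Indeed, permute the axes and the values on each axis so that $\pi$ fixes the $d$ lines through one vertex $v$ pointwise. For $a\ne v_i$, let $v^{i,a}$ be $v$ with its $i$-th coordinate replaced by $a$. A vertex $w$ has $w_i=a$ exactly when it is closer to $v^{i,a}$ than to $v$ in Hamming distance. Since $\pi$ preserves this distance, it fixes $w$.

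So, after permuting axes, $\pi=\pi_1\times\dots\times\pi_d$ for permutations $\pi_i$ of $\{0,\dots,K_i\}$.

**Step 4: recovering the order.** For every cube, $\theta\cdot\bigotimes_i(e_{\alpha_i}-e_{\beta_i})$ is balanced. Hence $\theta$ takes equal values at adjacent vertices and is constant.

Let $\alpha_i<\beta_i$ for all $i$, and let $b'$ be the indicator of the block of cells between the vertices $\alpha$ and $\beta$. Its array of jumps is $\bigotimes_i(e_{\alpha_i}-e_{\beta_i})$. So $\Psi b'$ is the indicator of the block between $\pi\alpha$ and $\pi\beta$, multiplied by
$$\theta\prod_i\operatorname{sign}(\pi_i\beta_i-\pi_i\alpha_i).$$
This number is positive by hypothesis. Varying one pair $(\alpha_i,\beta_i)$ at a time shows that each $\pi_i$ is monotone. Taking $b'$ to be the indicator of a single cell shows that $\Psi$ is $|\theta|$ times the resulting relabeling. ∎

## D Proof of rigidity (Theorem 3)

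### Preliminaries

**Proof of Lemma 2.** A function is *constructible* if it is a finite sum of products of globally subanalytic functions and logarithms of positive globally subanalytic functions. If $g(t,x)$ is constructible and integrable in $x$ for every $t$, then $\int g(t,x)\,dx$ is constructible (Cluckers and Miller, 2011, Theorem 1.3; see also Comte et al., 2000).

Thus $t\mapsto\int_B\mathbf 1_{h\le t}\,bu$ is constructible. A globally subanalytic function of one variable has a convergent Puiseux expansion on each side of every point. So this function has expansions (3), and so does its derivative $h_*(bu)$, which has compact support.

If a function with expansions (3) is smooth, uniqueness of asymptotic expansions shows that both one-sided expansions are its Taylor series. They converge to the function, which is therefore analytic. An analytic function with compact support is zero. ∎

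Let $\mathcal T$ be the space of tame distributions. Let $\mathcal R$ be the space of distributions
$$g(t)+\operatorname{Re}R(t+\mathrm i0),$$
with $g$ real and smooth and $R$ a real rational function. In other words, $\mathcal R$ consists of smooth functions plus finitely many poles, taken as finite parts. Both spaces are stable under differentiation and under multiplication by $t$.

**Lemma 3.** *We have $\mathcal T\cap\mathcal R=0$. If $\sigma$ is a real distribution and $P\sigma\in\mathcal T\oplus\mathcal R$ for a nonzero real polynomial $P$, then $\sigma\in\mathcal T\oplus\mathcal R$.*

**Proof.** Let $\nu=g+\operatorname{Re}R(t+\mathrm i0)$ be tame. Multiplying by the denominator of $R$ gives a smooth tame distribution, which is zero. So $g+R$ vanishes off a finite set. It follows that $R$ has no real poles and $\nu=0$.

Next, multiplication by $P$ is onto in both spaces. For $\nu\in\mathcal T$, the equation $P\nu_1=\nu$ has a distributional solution. It equals $\nu/P$ off the zeros of $P$, so it is tame. For $\mathcal R$, write $g=Pg_1+P_1$ with $g_1$ smooth and $P_1$ a polynomial, and divide $R+P_1$ by $P$.

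Thus $\sigma$ differs from a member of $\mathcal T\oplus\mathcal R$ by a distribution annihilated by $P$. Such a distribution has finite support and is tame. ∎

Call an analytic vector field $V$ on $B$ **tangent** if $V_i=0$ whenever $z_i$ is a threshold, for every $i$.

**Lemma 4.** *Every $u\in\mathcal A_0$ is the divergence of a tangent field.*

**Proof.** Let $\Pi_i$ replace a function of $z_i$ by the polynomial of degree less than $K_i$ with the same integrals over the $K_i$ intervals. This polynomial is obtained by interpolating an antiderivative at the thresholds and differentiating.

The function $\Pi_1\cdots\Pi_du$ depends linearly on the cell integrals of $u$ and on nothing else, so it is zero. Therefore
$$u=\sum_iu_i,\qquad u_i=(1-\Pi_i)\Pi_{i+1}\cdots\Pi_du.$$
Let $V_i$ be the integral of $u_i$ in the $i$-th variable from $\tau_{i,0}$ to $z_i$. It is analytic and vanishes at every threshold. ∎

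### Detailed proof

For a real vector $\lambda$ indexed by the critical points, define a linear map on $\mathcal A$ by
$$T_\lambda u=\sum_z\lambda_zS_z[u]\quad\text{modulo }\ \mathcal T\oplus\mathcal R.$$
Let $\mathcal J$ be the space of vectors $(\Delta_zb)_z$ arising from tables. Its dimension is the number of cells, so $\dim\mathcal J^\perp=n$. By (2) and Lemma 2, $T_\lambda=0$ for $\lambda\in\mathcal J$.

**Step 1: if $T_\lambda=0$, then $\lambda\in\mathcal J$.** By Lemma 3, each $u\in\mathcal A$ has a unique $\nu_u\in\mathcal T$ with
$$\sum_z\lambda_zS_z[u]-\nu_u\in\mathcal R.$$
The map $u\mapsto\nu_u$ is linear. Since $S_z[hu]=t\,S_z[u]$, uniqueness gives
$$\nu_{hu}=t\,\nu_u.\tag{6}$$

Let $V$ be tangent. For a cell $C$ and a test function $\varphi$, the divergence theorem has no boundary term:
$$\int_C\varphi(h)\operatorname{div}V=-\int_C\varphi'(h)\,V\cdot\nabla h.$$
The derivative of $\eta_z$ vanishes near every critical value. Hence $S_z[\operatorname{div}V]\equiv\frac{d}{dt}S_z[V\cdot\nabla h]$, and uniqueness gives
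$$\nu_{\operatorname{div}V}=\frac d{dt}\,\nu_{V\cdot\nabla h}.\tag{7}$$

Define $L(u)=\langle\nu_u,1\rangle$, which makes sense because $\nu_u$ has compact support. By (7) and Lemma 4, $L$ vanishes on $\mathcal A_0$. It is therefore a linear combination of the cell integrals: $L(u)=\int bu$ for some table $b$. By (6),
$$\langle\nu_1,t^j\rangle=L(h^j)=\int b\,h^j\qquad\text{for all }j\ge0.$$
A compactly supported distribution is determined by its moments, so $\nu_1=h_*b$. Together with (2), this gives
$$\sum_z(\lambda_z-\Delta_zb)\,S_z[1]\in\mathcal R.$$
The left side is a finite measure, so it has no poles and must be smooth. By Theorem 1, each $S_z[1]$ is singular at $h(z)$ and nowhere else. Hence $\lambda_z=\Delta_zb$ for all $z$.

**Step 2: if $\lambda\notin\mathcal J$, then $T_\lambda$ has infinite rank on $\mathcal A_0$.** Suppose not. Since $\mathcal A_0$ has finite codimension, $T_\lambda(\mathcal A)$ is finite-dimensional. It is stable under multiplication by $t$, because $t\,T_\lambda u=T_\lambda(hu)$. By the Cayley–Hamilton theorem, some nonzero polynomial $P(t)$ annihilates it. Lemma 3 then gives $T_\lambda=0$, which contradicts Step 1.

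**Step 3: one amplitude works for every $\lambda$.** We use the standard argument for locally linearly dependent operators (Amitsur, 1965; Brešar and Šemrl, 1999). Choose $r\in\mathcal A_0$ to maximize the rank of $\lambda\mapsto T_\lambda r$ on $\mathcal J^\perp$. Let $T_{\lambda^1}r,\dots,T_{\lambda^l}r$ be a basis of its image.

Suppose that $T_\lambda r=0$ for some nonzero $\lambda\in\mathcal J^\perp$. By Step 2, there is $u\in\mathcal A_0$ with $T_\lambda u$ outside that image. For small $s\ne0$, the vectors
$$T_{\lambda^1}(r+su),\ \dots,\ T_{\lambda^l}(r+su),\ \ s^{-1}T_\lambda(r+su)=T_\lambda u$$
are then independent. This contradicts maximality, so $\lambda\mapsto T_\lambda r$ is injective on $\mathcal J^\perp$.

Choose a linear left inverse $M$ of this map, and set
$$Q(\rho)=\det\big(\mathcal J^\perp\ni\lambda\mapsto MT_\lambda\rho\big).$$
This is a homogeneous polynomial of degree $n$ with $Q(r)=1$. If $Q(\rho)\neq0$, then $T_\lambda\rho=0$ forces the component of $\lambda$ in $\mathcal J^\perp$ to vanish. Hence $(h,\rho)$ is rigid. ∎

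## E Proof for smooth mixing (Theorem 6)

**Step 1: general position is generic.** Condition (G1) holds for almost every $P$ by Lemma 1 and Fubini's theorem. The independence in (G2) holds almost surely at each fixed point. It therefore holds on a countable dense set containing the vertices.

A cubic map can have arbitrary values and first derivatives at two distinct points. The remaining failures impose the following numbers of independent conditions.

| Failure | Conditions | Free positions |
|---|---|---|
| $\partial_if=0$ on a grid line | $D$ | $1$ |
| (G3) at two distinct points | $2D-1$ | $2$ |
| (G3) at one vertex | $D-1$ | $0$ |
| (G4) | $D$ | $1$ |

For $D\ge2$, the conditions outnumber the positions in every row. By Sard's theorem, almost every $P$ avoids all four failures.

**Step 2: recovering the images of vertices and lines.** The set $\Xi$ of directions for which both $\xi\cdot f$ and $\xi\cdot f'$ are Morse is open and has full measure. For $\xi\in\Xi$, Theorem 1 gives $d=d'$ and matches critical points $z,z'$ with equal values and $m(z)=m(z')$, exactly as in Theorem 4. The gradient in $\xi$ of a critical value is the image of the critical point, so $f(z)=f'(z')$. In particular, the two vertex sets have the same image.

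Let $\Gamma$ and $\Gamma'$ be the images of the unions of the grid lines. Take a point $y$ on an edge where $\partial_if$ and $\partial_i^2f$ are independent. Choose $\xi_0\perp\partial_if(y)$ with $\xi_0\cdot\partial_i^2f(y)\ne0$. As $\xi\to\xi_0$ in $\Xi$, the implicit function theorem gives critical points on that edge which tend to $y$. Their images lie in the closed set $\Gamma'$. By (G2) and symmetry, $\Gamma=\Gamma'$.

**Step 3: separating the lines.** We adapt the tangent argument of Barin-Pacela et al. (2024). Lift each grid line $\ell$ to
$$\{(f(z),\mathbb R\,\partial_if(z)):z\in\ell\}.$$
By (G2) and (G3), these lifts are disjoint compact arcs.

Given $z\in\ell$, take distinct points $z_j\to z$ on $\ell$. Along a subsequence, $f(z_j)=f'(z_j')$ with $z_j'\to z'$ on a single grid line. The chords from $f(z)$ to $f(z_j)$ converge in direction to both tangents. So the two models have the same union of lifts.

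The connected components of this union match the grid lines by homeomorphisms that preserve images and tangent directions. By (G4), these homeomorphisms send vertices to vertices and define a single bijection between the vertex sets. It maps lines onto lines and is monotone on each. By Step 3 of Appendix C, it is a relabeling. This proves the claims about vertices and edges.

**Step 4: recovering the table.** Apply this relabeling, and suppose that both densities are stepped. For an edge $E$, write $\Delta_Ec$ for the common value of $\Delta_zc$ on $E$.

Let $E^-$ and $E^+$ be consecutive edges of direction $i$ that meet at $v$. By (G2) and (G3), we can choose $\xi_0\perp\partial_if(v)$ such that, in both models, $\xi_0$ is not orthogonal to $\partial_i^2f(v)$ or to any $\partial_jf(v)$ with $j\neq i$.

For $\xi\in\Xi$ near $\xi_0$, the critical point on this line near $v$ lies in $E^-$ or $E^+$, according to the sign of $\xi\cdot\partial_if(v)$. Theorem 1(b) gives
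$$\gamma_z\,\rho(z)\,\Delta_{E^\pm}c=\gamma'_{z'}\,\rho'(z')\,\Delta_{E^\pm}c'.$$
By (1), the factor $\gamma_z\rho(z)$ has the same nonzero limit from both sides as $\xi\to\xi_0$, and so does its primed counterpart. Hence $\Delta_Ec/\Delta_Ec'$ is a constant $\kappa_\ell$ along each grid line $\ell$.

Now $\Delta_vc=\Delta_{E^+}c-\Delta_{E^-}c$, where an edge outside $B$ contributes zero. So $\Delta_vc=\kappa_\ell\,\Delta_vc'$ at every vertex of $\ell$. Since $\Delta_vc'\ne0$, intersecting lines have the same constant. The two arrays of vertex jumps are therefore proportional, and so are the tables. ∎

## F On the necessity of the assumptions on $p_Z$

**Proposition 7.** *Let $(c\rho,f)$ be regular with $D<d$. Suppose that the restriction of $f$ to some interior threshold hyperplane $\{z_i=\tau\}$ has rank $D$ at some point of $B$. Keep the grid and $f$ fixed. In each of the following classes, there is a continuous family of densities with joint discontinuities that give the same law of $X$ but varying cell probabilities:*

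*(a) densities that are analytic on each closed cell;*

*(b) stepped densities with smooth $\rho$.*

There are only finitely many relabelings, so identifiability fails in both classes.

**Proof.** (a) Choose a $D\times D$ minor $M$ of $Df$ that omits column $i$ and is not identically zero on the hyperplane. Cramer's rule gives an analytic field $W$ with $Df\,W=0$ and $W_i=M$. Set
$$V=\beta MW,\qquad\beta(z)=\prod_j(z_j-\tau_{j,0})(\tau_{j,K_j}-z_j).$$
The field $V$ vanishes on $\partial B$ and satisfies $Df\,V=0$. Hence $f_*(\operatorname{div}V)=0$, whereas
$$\int_{B\cap\{z_i<\tau\}}\operatorname{div}V=\int_{B\cap\{z_i=\tau\}}\beta M^2>0.$$
For small $s$, the densities $c\rho+s\operatorname{div}V$ have the required properties.

(b) By continuity, the rank condition holds at a point of a $(d-1)$-dimensional face. The fiber of $f$ through that point crosses the face transversally. So two adjacent cells $C_k$ and $C_l$ contain points with the same image, at which $f$ is a submersion.

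Take a sufficiently narrow smooth bump around that image. In submersion coordinates, it can be written both as $f_*u$ and as $f_*\tilde u$, with $u$ and $\tilde u$ smooth and compactly supported in $C_k$ and $C_l$ respectively. For small $s$, replace $\rho$ by $\rho+s(u/c_k-\tilde u/c_l)$. This moves mass from $C_l$ to $C_k$ and leaves the law of $X$ unchanged. ∎
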